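# Linear Spillovers under Latent Homophily from a Few Count Questions: Near-Parametric Rates in Generic Bounded-Degree Latent-Surface Networks and the Price of Model-Free Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated Relational Data (ARD) record how many contacts a respondent has in a few groups. When latent positions drive links, treatment and outcomes together, these counts are noisy controls, and at bounded degree their noise never averages out. We show that the spillover can nevertheless be estimated at nearly the parametric rate. Throughout, links are conditionally independent, expected degrees are bounded, counts are accurate, and each treated contact has the same linear effect. The confounder is restricted only in mean square.

In the standard latent-surface model on the two-sphere, with von Mises–Fisher groups, six counts from $n$ respondents give error $n^{-1/2+o(1)}$. The network parameters are unknown and range over any compact set that avoids a null set. Respondents' positions may have any density. For generic Gaussian groups in $\mathbb R^m$, with respondents in a ball, $m+2$ counts give the same rate. In the Poisson limit of that model, $m+1$ counts can fail to identify the spillover, and the exact rate $n^{-1/2}$ is unattainable when activity and position have a joint density. The upper bounds are pointwise in the latent geometry. They come from eliminating the latent position with an entire function of slow growth.

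We also give a closed-form confidence interval that is valid in finite samples without a latent-space model, given bounds on link probabilities, confounding and noise. In the models above its length is $n^{-1/4+o(1)}$. Under Gaussian noise, no interval with the same guarantee can have length of smaller order than $n^{-1/4}$, even if it uses a complete network census.

## 1. Introduction

A respondent with many treated contacts may behave differently because those contacts matter. She may also behave differently because she belongs to a part of the community where treatment is common. Separating these explanations is the central difficulty of observational spillover analysis. It is especially acute with ARD, which observe a handful of small counts per respondent and no individual links.

Tseng (2026) studies this setting under partial participation. His Proposition S3 shows that a noisy control for the latent position leaves a bias of order $1/d$ at average degree $d$, even without collinearity. He also proposes counting treated and untreated contacts separately, so that exposure and controls come from disjoint sets of links. Since degree need not grow with the sample, two questions remain. Can finitely many such counts remove the bias at a useful rate when the latent space is continuous? And how much of the answer survives if the analyst will not commit to a network model?

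### 1.1 Relation to Three Literatures

1. **Latent homophily.** Shalizi and Thomas (2011) showed that homophily and contagion are confounded in general. McFowland and Shalizi (2023), Johnsson and Moon (2021), Auerbach (2022) and Hayes and Levin (2026) restore consistency by learning each person's latent type, or linking behavior, from a growing number of links. Liu (2026) uses parametric random effects when groups are small. Ver Steeg and Galstyan (2013) and Clark (2026) give bounds. Egami and Tchetgen Tchetgen (2021) use negative controls and assume that an exact bridge function exists. We estimate no individual position and assume no bridge function.

2. **Latent-space models for ARD.** The latent-surface model of McCormick and Zheng (2015) underlies the methods of Breza et al. (2020, 2023). Gaussian link kernels are studied by Rastelli, Friel and Raftery (2016). Both kernels have infinite rank, so the expected counts need not satisfy any linear relation. A linear errors-in-variables correction therefore does not remove the confounding.

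3. **Moment conditions free of fixed effects.** Functional differencing (Bonhomme, 2012) looks for statistics with conditional mean zero at every latent type. These often do not exist, and root-$n$ estimation can then fail (Chamberlain, 2010). Dhaene and Weidner (2023) introduce approximate moment conditions, whose error is meant to vanish as the number of measurements per unit grows. We keep that number fixed. We borrow unbiased polynomial estimation under Poisson sampling from Jiao et al. (2015) and Wu and Yang (2016), and bias-aware intervals from Armstrong and Kolesár (2018). The exponent $1/4$ has a precedent in Li's (1989) honest confidence regions.

The new step is to construct approximate moment conditions, with faster than exponentially small error, from Skoda's (1972) theorem on analytic sets. To our knowledge, no earlier publication obtains a polynomial rate for this problem from finitely many counts at bounded degree in these models.

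### 1.2 Main Contributions

All results concern the linear outcome model of Assumption 1 or its Poisson limit.

1. **An identification boundary (Section 3).** In the Poisson limit, identification for all outcome models is equivalent to infinite Fisher information of the expected counts in the treated direction.

2. **An elimination theorem (Section 4).** For a class of latent geometries that we call tame, one rapidly convergent series in the ratios of expected counts vanishes at every latent position. Generic latent-surface and Gaussian-group models with enough groups are tame.

3. **Model-free certification at the best exponent (Section 5).** One interval is valid for every bounded-degree independent-edge network. Its length is $n^{-1/4+o(1)}$ under a tame geometry in which positions have a density. A census cannot improve the exponent.

4. **Near-parametric estimation (Section 6).** Suppose the tame geometry also lies in a known compact analytic family in which count ratios determine position. Then the spillover is estimable at rate $n^{-1/2+o(1)}$.

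### 1.3 Reading Guide

Section 2 gives the model and an example that can be checked by hand. Sections 3–6 contain the results and main proofs, and Section 7 lists their limits. Appendix A verifies the two network models. Appendix B proves three auxiliary statements.

## 2. Setup, Scope, and a Three-Question Example

### 2.1 Observation Model

The roster is $[r]$, the undirected adjacency matrix is $A$, and the respondents form a set $\mathcal R$ of size $n$. The cell $G_0$ consists of the treated individuals. The cells $G_1,\dots,G_K$ are disjoint groups of untreated individuals. Each respondent reports an outcome $y_i$ and $Q=K+1$ counts,
$$Y_{ik}=\sum_{j\in G_k\setminus\{i\}}A_{ij},\qquad k=0,\dots,K .$$
Realized exposure is $X_i=Y_{i0}$. This questionnaire is a coarsening of Tseng's treatment-stratified design.

We condition on all node attributes, including latent traits, treatment, cell membership and participation. They may be arbitrarily dependent.

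**Assumption 1 (The class $\mathcal P(\Lambda,M)$).** Fix $\Lambda\ge1$ and $M>0$.

- **(C1)** The edges $A_{ij}$, $i<j$, are independent, with probabilities $p_{ij}\le\Lambda/r$.
- **(C2)** $y_i=\beta X_i+h_i+\varepsilon_i$. The $h_i$ are constants with $n^{-1}\sum_i h_i^2\le M^2$. Given $A$, the $\varepsilon_i$ are centered and uncorrelated, and $n^{-1}\sum_i\mathbb E\varepsilon_i^2\le M^2$.

The target is $\beta$. The term $h_i$ contains the intercept, the effect of own treatment, and every effect of latent traits. Write $\lambda_i=\mathbb EY_i\in[0,\Lambda]^Q$. The quantities $Q,\Lambda,M$ stay fixed as $n\to\infty$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

### 2.2 Polynomial Instruments

For a multi-index $\nu$, let $(Y)_\nu=\prod_k Y_k(Y_k-1)\cdots(Y_k-\nu_k+1)$. For a polynomial $\phi(\lambda)=\sum_\nu c_\nu\lambda^\nu$, put
$$\phi^\sharp(Y)=\sum_\nu c_\nu(Y)_\nu,\qquad \|\phi\|=\sum_\nu|c_\nu|,\qquad D\phi=\lambda_0\frac{\partial\phi}{\partial\lambda_0},\qquad L\phi=D\phi+\lambda_0\phi .$$
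The norm is submultiplicative. For independent Poisson counts with mean vector $\lambda$, we have $\mathbb E\phi^\sharp(Y)=\phi(\lambda)$. The identity $x(x)_j=(x)_{j+1}+j(x)_j$ gives
$$Y_0\,\phi^\sharp(Y)=(L\phi)^\sharp(Y).\tag{2.1}$$

With averages taken over respondents, define
$$\widehat U(\phi)=\tfrac1n\sum\phi^\sharp(Y_i),\quad \widehat V(\phi)=\tfrac1n\sum\phi^\sharp(Y_i)y_i,\quad U(\phi)=\tfrac1n\sum\phi(\lambda_i),\quad V(\phi)=\tfrac1n\sum\phi(\lambda_i)h_i .$$
For $n\ge16$, let $\ell=\lceil\log n/(\log\log n)^2\rceil$, and let $N$ be the number of monomials of degree at most $2\ell$. For $\alpha\in(0,1)$, set
$$T=2\Lambda+2\ell+\log(2n/\alpha),\qquad \tau=T^{2\ell}\sqrt{\frac{10N}{\alpha n}}+\frac{4\ell^2\Lambda^{2\ell}}n .$$
Then $N=n^{o(1)}$. Also $\tau=n^{-1/2+o(1)}$, both for fixed $\alpha$ and for $\alpha=1/\log n$.

**Lemma 2.1 (Uniform Moment Bounds).** Under Assumption 1 there is an event $\mathcal E$ of probability at least $1-\alpha$ on which, for every $\phi$ of degree at most $2\ell$,
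$$|\widehat U(\phi)-U(\phi)|\le\tau\|\phi\|,\qquad |\widehat V(\phi)-\beta\widehat U(L\phi)-V(\phi)|\le M\tau\|\phi\| .$$

The proof is in Appendix B.1. It accounts for Bernoulli edges and for edges shared by two respondents.

### 2.3 A Three-Question Example

**Example 2.2.** A respondent has a bounded type $t>0$ with mean $2$ and variance $1$. Given $t$, her counts $(X,Y_1,Y_2)$ are independent Poisson variables with means $(t,1,t^2)$. Let $y=2X-12t$. Since $\operatorname{Var}X=3$ and $\operatorname{Cov}(X,t)=1$, regressing $y$ on $X$ gives $-2$, although $\beta=+2$.

The polynomial $\phi=\lambda_0^2-\lambda_1\lambda_2$ vanishes at every type. Hence $\phi^\sharp=X(X-1)-Y_1Y_2$ is uncorrelated with every function of $t$. By (2.1), $\mathbb E[\phi^\sharp X]=2\mathbb Et^2=10$ and $\mathbb E[\phi^\sharp y]=20$. Their ratio is $\beta$.

Realistic geometries need not satisfy any polynomial relation. Section 4 supplies a substitute.

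## 3. The Identification Boundary

The *Poisson limit* describes one respondent. Her intensity $\lambda$ has law $\mu$ on $[0,\Lambda]^Q$, and her counts are independent Poisson variables given $\lambda$. Her outcome is $y=\beta X+h(\lambda)+\varepsilon$, where $h$ and $\varepsilon$ are square integrable and $\mathbb E[\varepsilon\mid Y,\lambda]=0$. Define
$$I(\mu)=\sup\Big\{\Big(\int D\phi\,d\mu\Big)^2:\ \phi\text{ a polynomial},\ \int\phi^2d\mu\le1\Big\}.$$
This is Huber's (1981) variational form of Fisher information, applied to a shift in $\log\lambda_0$.

**Proposition 3.1 (Fisher-Information Boundary).** In the Poisson limit:

1. If $I(\mu)=\infty$, the law of $(Y,y)$ determines $\beta$.
2. If $I(\mu)<\infty$, then for any $\beta,\beta'$ there are two models with these slopes and the same law of $(Y,y)$.
3. Suppose $\lambda=af(\xi)$ with $a>0$, where $f$ is smooth and positive and $(a,\xi)\mapsto af(\xi)$ has rank $Q$ at some point. Then $I(\mu)<\infty$ for some smooth density of $(a,\xi)$ supported near that point.

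*Proof.* Since $\lambda_0$ is bounded, $I(\mu)$ is finite exactly when $\phi\mapsto\int L\phi\,d\mu$ is bounded in $L^2(\mu)$.

(1) The law of $Y$ determines the moments of $\mu$, and hence $\mu$. If two models agree in law, comparing $\mathbb E[\phi^\sharp y]$ gives
$$(\beta-\beta')\int L\phi\,d\mu=\int\phi\,(h'-h)\,d\mu .$$
If $\beta\ne\beta'$, the functional is bounded.

(2) Choose $w\in L^2(\mu)$ that represents the functional. By (2.1), $X-w(\lambda)$ is orthogonal to all polynomials in $Y$. These are dense in $L^2(Y)$ because $Y$ has exponential moments. Thus $\mathbb E[w(\lambda)\mid Y]=X$.

The model $y=\beta'X+(\beta-\beta')w(\lambda)$ has slope $\beta'$. Replace $\lambda$ in this formula by a conditionally independent copy given $Y$. The law of $(Y,y)$ is unchanged, but now $\mathbb E[y\mid Y,\lambda]=\beta X$.

(3) Complete $\log\lambda$ to a local coordinate system. In these coordinates take a density $\varrho^2$, with $\varrho$ smooth and compactly supported. Integration by parts gives $|\int D\phi\,d\mu|\le2\|D\varrho\|_{L^2}\|\phi\|_{L^2(\mu)}$. ∎

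The obstruction is thus smooth variation in a pure taste for treated contacts. Identification alone says nothing about rates, which we consider next.

## 4. Eliminating the Latent Position

### 4.1 Tame Geometries

Let the latent space $\mathcal S$ be $\mathbb R^m$ or the unit sphere $\mathbb S^m$, with $m\ge1$. Its complexification $\mathcal X$ is $\mathbb C^m$ or $\{\xi\in\mathbb C^{m+1}:\xi\cdot\xi=1\}$, respectively. The dot product is bilinear. A *geometry* is a real-analytic map $f:\mathcal S\to(0,\infty)^Q$.

**Assumption 2 (Latent Geometry).** There are a fixed geometry $f$ and points $(a_i,\xi_i)\in(0,\infty)\times\mathcal S$ such that
$$\max_{i\in\mathcal R}|\lambda_i-a_if(\xi_i)|\le n^{-1/2+o(1)} .$$
The empirical law of these points converges weakly to a law $\pi$ on $(0,\infty)\times\mathcal S$ under which $\xi$ has a density.

For example, draw each person's cell, bounded activity $a_j$ and position $\xi_j$ from one joint law, independently across people. Let $p_{ij}=a_ia_jW(\xi_i,\xi_j)/r$ for a bounded kernel $W$, and put
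$$f_k(\xi)=\mathbb E\big[a_j\mathbf 1\{j\in G_k\}W(\xi,\xi_j)\big].$$
By Hoeffding's inequality, the approximation error is $O(\sqrt{\log r/r})$ almost surely. The respondent law $\pi$ need not equal the population law, so participation may be selective.

**Definition 4.1.** A geometry is *tame* if it extends holomorphically to $\mathcal X$ and, for some $c,C>0$:

- **(T1)** $\big|\log\max_k|f_k(\xi)|\big|\le C(1+|\xi|)^C$ on $\mathcal X$.
- **(T2)** $\max_k|f_k(\xi)|\ge e^{|\xi|^c}\min_k|f_k(\xi)|$ whenever $|\xi|\ge C$.
- **(T3)** For some $\xi_0\in\mathcal S$ and $t\in\mathbb R$, the vector
$$\lambda(t)=\big(e^tf_0(\xi_0),f_1(\xi_0),\dots,f_K(\xi_0)\big)$$
is not a multiple of $f(\xi)$ for any $\xi\in\mathcal X$.

Condition (T2) says that the cells separate at complex infinity. Condition (T3) says that changing position cannot imitate every change in the taste for treated contacts.

In the following models every cell has positive probability. In a cell with a specified position law, activity is independent of position.

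**Proposition 4.2 (Standard Models Are Generically Tame).**

1. *Latent surface.* Let $\mathcal S=\mathbb S^m$ and $W=\exp(\zeta\,\xi\cdot\xi')$, with $\zeta>0$. Suppose $2m+1$ untreated cells have von Mises–Fisher position densities proportional to $\exp(v_k\cdot\xi)$. For almost every choice of these $v_k$, the geometry is tame. The other cells, including the treated cell, may have arbitrary laws.
2. If all $Q\ge2m+2$ cells are von Mises–Fisher, then for almost every $(v_k)$ the ratios $f_k/f_l$ also determine $\xi\in\mathbb S^m$.
3. *Gaussian groups.* Let $\mathcal S=\mathbb R^m$ and $W=\exp(-|\xi-\xi'|^2/2)$, and let cell $k$ have position law $N(v_k,\sigma_k^2I)$. Put $t_k=1/(2+2\sigma_k^2)$ and $u_k=2t_kv_k$. If the points $(u_k,t_k)$ affinely span $\mathbb R^{m+1}$, the geometry is tame and its ratios determine $\xi\in\mathbb R^m$. This holds for almost all parameters when $Q\ge m+2$.

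The proof is in Appendix A.

### 4.2 The Elimination Theorem

Write $g(\lambda)=(\lambda_k/\lambda_l)_{k,l}\in\mathbb C^{Q^2}$ and $\Pi(\lambda)=\prod_k\lambda_k$. Passing to the ratios $g$ removes activity.

**Theorem 4.3 (Elimination).** Let $f$ be tame. There are $\kappa\in(0,1)$ and real homogeneous polynomials $F_j$ of degree $j$, with
$$\|F_j\|\le C\exp(-j^{1+\kappa}),\tag{4.1}$$
such that $\Phi=\sum_{j\ge0}F_j\circ g$ satisfies
$$\Phi(f(\xi))=0\ \text{ for all }\xi\in\mathcal S,\qquad D\Phi(f(\xi))\ne0\ \text{ for almost all }\xi\in\mathcal S .$$

We use three classical results.

- *Remmert's theorem* (see Demailly, 2012, Chapter II). A proper holomorphic map with finite fibres sends an $m$-dimensional complex manifold onto a closed analytic set of pure dimension $m$.
- *The Chern–Levine–Nirenberg inequality* (see Demailly, 2012, Chapter III). Let $u$ be plurisubharmonic on a polydisc in $\mathbb C^m$, with $|u|\le B$. Then $(dd^cu)^m$ has mass at most $C_mB^m$ on the concentric polydisc of half the radius.
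- *Skoda's theorem* (Skoda, 1972; see also Lelong and Gruman, 1986, Chapter 5). Let $\mathcal Z\subset\mathbb C^p$ be closed and analytic, of pure dimension $m$ with $0<m<p$. Put $\mathfrak v(\rho)=\rho^{-2m}\operatorname{vol}_{2m}(\mathcal Z\cap\{|x|<\rho\})$. Then $\mathcal Z$ is the common zero set of finitely many entire functions that satisfy $\log|F(x)|\le C(\log|x|)^2\,\mathfrak v(2|x|)$ for large $|x|$.

*Proof of Theorem 4.3.*

**Step 1: the complex ratios form a closed analytic set.** Let $\mathcal X^\circ=\{\Pi\circ f\ne0\}$ and let $\gamma=g\circ f$ on $\mathcal X^\circ$. For large $s$, put $\Omega_s=\{|\gamma|\le e^s\}$.

By (T2), $|\xi|\le s^{1/c}$ on $\Omega_s$. By (T1) and the bound on the ratios, every $|f_k|$ is at least $\exp(-s^C)$ there. Hence $\Omega_s$ is bounded and closed in $\mathcal X$, so $\gamma$ is proper. Its fibres are compact analytic subsets of a complex Euclidean space, and are therefore finite. By Remmert's theorem, $\mathcal Z=\gamma(\mathcal X^\circ)$ is closed and analytic, of pure dimension $m$.

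**Step 2: its normalized volume is polylogarithmic.** Put $\rho=e^s$. On $\{|x|<\rho\}$ we have $dd^c|x|^2\le4\rho^2\,dd^c\log(\rho^2+|x|^2)$. Pulling back by $\gamma$ gives
$$\mathfrak v(\rho)\le C\int_{\{|\gamma|<\rho\}}\big(dd^c\log(\rho^2+|\gamma|^2)\big)^m .$$
The map $(\Pi\circ f)\gamma$ is holomorphic on all of $\mathcal X$. Therefore
$$u=\log\big(\rho^2|\Pi\circ f|^2+|(\Pi\circ f)\gamma|^2\big)$$
is plurisubharmonic on $\mathcal X$. On $\mathcal X^\circ$ it differs from $\log(\rho^2+|\gamma|^2)$ by a pluriharmonic function.

For a fixed large $B$, Step 1 gives $u>-s^B$ on $\Omega_s$, and (T1) gives $u\le s^B$ on $\{|\xi|\le2s^{1/c}\}$. So $\tilde u=\max(u,-s^B)$ is plurisubharmonic, is bounded by $s^B$ in absolute value on the latter set, and equals $u$ on $\{|\gamma|<\rho\}$.

Every point of $\mathcal X$ has a polydisc chart of bounded diameter whose half-size polydisc covers the part of $\mathcal X$ within a fixed distance of the point. On the quadric, solve for the coordinate of largest modulus, which is at least $(m+1)^{-1/2}$, and let the others vary in discs of a fixed small radius. Thus $O(s^{(2m+2)/c})$ half-size charts cover $\Omega_s$. Applying the Chern–Levine–Nirenberg inequality to $\tilde u$ in each chart gives $\mathfrak v(e^s)\le s^C$.

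**Step 3: an equation of slow growth.** Take $t$ as in (T3). Then $g(\lambda(t))\notin\mathcal Z$. Skoda's theorem gives an entire function $F$ that vanishes on $\mathcal Z$ but not at this point. It satisfies $\log|F(x)|\le(\log|x|)^{B'}$ for some $B'>1$ and all large $|x|$.

Apply Cauchy's estimate on the polydisc of radius $\exp(j^{1/B'})$. For large $j$, each coefficient of degree $j$ is at most $\exp(Cj-j^{1+1/B'})$ in modulus. There are polynomially many such coefficients, so (4.1) holds for every $\kappa<1/B'$.

Replace all coefficients by their real parts, or all by their imaginary parts, whichever leaves the value at the real point $g(\lambda(t))$ nonzero. Then $\Phi=F\circ g$ has real coefficients, vanishes on $f(\mathcal S)$, and satisfies $\Phi(\lambda(t))\ne0$.

**Step 4: a nonzero derivative.** The function $t\mapsto\Phi(\lambda(t))$ is entire and not identically zero. Its derivatives at zero are $D^i\Phi(f(\xi_0))$. So there is a least $i\ge1$ for which $(D^i\Phi)\circ f$ is not identically zero on $\mathcal S$. This function is real-analytic on a connected manifold, and hence is nonzero almost everywhere.

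Replace $\Phi$ by $D^{i-1}\Phi$. The operator $D$ multiplies a monomial of degree $j$ in $g$ by an integer of modulus at most $j$. So (4.1) persists with a smaller $\kappa$. ∎

### 4.3 From the Series to an Instrument

The noise bound for a factorial moment of degree $J$ grows like $\exp(CJ\log J)$. A geometrically decaying truncation error would be too slow to offset it. The exponent $1+\kappa$ in (4.1) is fast enough. Set
$$J=\big\lceil(\log n)^{1/(1+\kappa/2)}\big\rceil,\qquad \Phi_J=\sum_{j\le J}F_j\circ g,\qquad \phi_J=\Pi^{2J}\Phi_J,\qquad \psi=\phi_J\,D\phi_J .$$
Then $J\log J=o(\ell)$ and $J^{1+\kappa}/\log n\to\infty$. The function $\phi_J$ is a polynomial of degree $2QJ$, with $\|\phi_J\|\le C$. Hence $\deg\psi\le\ell$ for large $n$, and $\|\psi\|\le CJ$.

Let $\lambda_i^\circ=a_if(\xi_i)$. Define $U^\circ$ and $V^\circ$ like $U$ and $V$, with $\lambda_i^\circ$ in place of $\lambda_i$.

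**Lemma 4.4 (A Nearly Exact Instrument).** Under Assumptions 1 and 2 with $f$ tame, for all large $n$,
$$\max_i|\psi(\lambda_i^\circ)|\le1/n,\qquad U^\circ(L\psi)\ge e^{-CJ}=n^{-o(1)} .$$

*Proof.* For large $n$, each $\lambda=\lambda_i^\circ$ has coordinates at most $2\Lambda$. Let $R=\max_k\lambda_k/\min_k\lambda_k$.

If $R\le\exp(J^\kappa/2)$, then $\Phi(\lambda)=0$ and (4.1) give
$$|\Phi_J(\lambda)|\le C\sum_{j>J}e^{-j^{1+\kappa}}R^j\le Ce^{-J^{1+\kappa}/2}.$$
Otherwise, the bounds $\Pi(\lambda)\le(2\Lambda)^Q/R$ and $|\Phi_J(\lambda)|\le CR^J$ give $|\phi_J(\lambda)|\le e^{CJ}R^{-J}$. In both cases,
$$|\phi_J(\lambda)|\le\exp(CJ-J^{1+\kappa}/2).$$
The values of $D\phi_J$ and $D^2\phi_J$ are at most $e^{CJ}$ in modulus. This proves the first claim. It also shows that the second term of
$$L\psi=(D\phi_J)^2+\phi_J\,(D^2\phi_J+\lambda_0D\phi_J)$$
is at most $1/n$ in modulus at each $\lambda_i^\circ$.

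Since $\xi$ has a density, there is a relatively compact open set of pairs $(a,\xi)$, of positive $\pi$-mass, on which $|D\Phi(f(\xi))|\ge c$. On this set $\Pi(af(\xi))\ge c$, and $D\Phi_J+2J\Phi_J\to D\Phi$ uniformly. Hence
$$|D\phi_J|=\Pi^{2J}\,|D\Phi_J+2J\Phi_J|\ge e^{-CJ}$$
there. By weak convergence, the set contains a fraction of respondents bounded away from zero. The second claim follows. ∎

A polynomial of degree at most $2\ell$ has Lipschitz constant at most $n^{o(1)}\|\phi\|$ on $[0,2\Lambda]^Q$. Lemma 2.1 and Assumption 2 therefore give a deterministic $\eta=n^{-1/2+o(1)}$ such that, on $\mathcal E$ and for all these polynomials,
$$|\widehat U(\phi)-U^\circ(\phi)|\le\eta\|\phi\|,\qquad|\widehat V(\phi)-\beta\widehat U(L\phi)-V^\circ(\phi)|\le\eta\|\phi\|.\tag{4.2}$$
In particular, on $\mathcal E$,
$$\widehat U(L\psi)\ge n^{-o(1)}.\tag{4.3}$$

## 5. Model-Free Certification and Its Price

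### 5.1 A Closed-Form Interval

The analyst does not need to know $\psi$. Index vectors and matrices by monomials of degree at most $\ell$, and put
$$S_{\nu\nu'}=\frac1n\sum_i(Y_i)_{\nu+\nu'}+2N\tau\,\mathbf 1\{\nu=\nu'\},\qquad b_\nu=\frac1n\sum_i(Y_i)_\nu X_i,\qquad b^y_\nu=\frac1n\sum_i(Y_i)_\nu y_i .$$
With $\Gamma=b^\top S^{-1}b$, define
$$\widehat\beta=\frac{b^\top S^{-1}b^y}{\Gamma},\qquad \widehat{\mathcal C}=\Big[\widehat\beta-M\sqrt{(1+\tau)/\Gamma},\ \widehat\beta+M\sqrt{(1+\tau)/\Gamma}\Big].$$
Report $\mathbb R$ if $S$ is not positive definite or $b=0$. The linear system has polylogarithmic dimension. Beyond the data, the procedure uses only $\Lambda$, $M$ and $\alpha$.

**Theorem 5.1 (Finite-Sample Validity and Adaptive Length).** Fix $\alpha$ and let Assumption 1 hold. On the event $\mathcal E$, which has probability at least $1-\alpha$:

1. $\beta\in\widehat{\mathcal C}$.
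2. If the empirical law of the $\lambda_i$ converges weakly to a law $\mu$ with $I(\mu)=\infty$, the length of $\widehat{\mathcal C}$ tends to zero.
3. If Assumption 2 holds with $f$ tame, the length is at most $n^{-1/4+o(1)}$.

*Proof.* Let $\phi$ have degree at most $\ell$ and coefficient vector $x$. Then $x^\top Sx=\widehat U(\phi^2)+2N\tau|x|^2$ and $\|\phi^2\|\le N|x|^2$. By Lemma 2.1,
$$x^\top Sx\ge U(\phi^2)+N\tau|x|^2 ,$$
so $S$ is positive definite. Also $x^\top b=\widehat U(L\phi)$ by (2.1). Lemma 2.1 and Cauchy–Schwarz now give
$$|x^\top b^y-\beta x^\top b|\le M\sqrt{U(\phi^2)}+M\tau\sqrt N|x|\le M\sqrt{(1+\tau)\,x^\top Sx}.$$
Taking $x=S^{-1}b$ proves (1).

For every nonzero $\phi$ of degree at most $\ell$,
$$\Gamma\ge\frac{(x^\top b)^2}{x^\top Sx}\ge\frac{\widehat U(L\phi)^2}{\widehat U(\phi^2)+2N\tau\|\phi\|^2}.$$
Under (2), for fixed $\phi$ the numerator tends to $(\int L\phi\,d\mu)^2$ and the denominator to $\int\phi^2d\mu$. Since $I(\mu)=\infty$, it follows that $\Gamma\to\infty$.

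Under (3), take $\phi=\psi$. The numerator is at least $n^{-o(1)}$ by (4.3). The denominator is at most $n^{-1/2+o(1)}$ by (4.2) and Lemma 4.4. ∎

On the two-sphere, part (3) applies with five generic untreated von Mises–Fisher cells and one treated-contact count. The treated cell needs no parametric model.

### 5.2 A Census Cannot Improve the Exponent

**Theorem 5.2 (Lower Bound with the Whole Network).** Fix $\alpha\in(0,1/3)$. Let $\mathbb P$ be any model with $p_{ij}\le\Lambda/(2r)$, with $n^{-1}\sum h_i^2\le M^2/16$, and with i.i.d. $N(0,M^2/4)$ errors independent of $A$. Let $\mathcal C(A,y)$ be any confidence set with coverage at least $1-\alpha$ throughout $\mathcal P(\Lambda,M)$. It may be tailored to $\mathbb P$. For all large $n$,
$$\mathbb P\Big(\operatorname{diam}\mathcal C\ge\frac{M\sqrt\alpha}{4\Lambda}\,n^{-1/4}\Big)\ge1-3\alpha .$$

*Proof.* Put $\sigma=M/2$, $t=\sqrt\alpha\,n^{-1/4}/(2\Lambda)$ and $u_i=\varepsilon_i/\sigma-tX_i$. Then
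$$y_i=(\beta+\sigma t)X_i+h_i+\sigma u_i .\tag{5.1}$$
Given $u$, the graph has probabilities proportional to $\mathbb P(A)\exp(-t\,u\cdot X-\sum_iH_i)$, where $H_i=t^2X_i^2/2$. Let $\mathbb P_u$ be the graph law proportional to $\mathbb P(A)\exp(-t\,u\cdot X)$. Since $u\cdot X$ is linear in the edges, $\mathbb P_u$ has independent edges.

Call $u$ good if $\max_i|u_i|\le1/(4t)$ and $n^{-1}\sum u_i^2\le2$. This has probability tending to one, because the errors are Gaussian and $\max_iX_i=O_p(\log n)$. For good $u$, each edge's odds are multiplied by at most $e^{1/2}<2$. The root mean square of $h+\sigma u$ is at most $M/4+M/\sqrt2<M$. Hence $\mathbb P_u$ and (5.1) define a member of $\mathcal P(\Lambda,M)$ with slope $\beta+\sigma t$ and zero noise.

Finner's (1992) inequality states that $\mathbb E\prod_i Z_i\le\prod_i(\mathbb EZ_i^2)^{1/2}$ for nonnegative functions $Z_i$ of independent variables, provided each variable enters at most two of them. Each edge enters at most two of the $H_i$. Using also $e^{-2x}\le1-2x+2x^2$ for $x\ge0$, we get
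$$\operatorname{KL}\big(\mathbb P_u\,\|\,\mathbb P(\cdot\mid u)\big)=\sum_i\mathbb E_uH_i+\log\mathbb E_ue^{-\sum_iH_i}\le\sum_i\mathbb E_uH_i^2\le\frac{15}{4}nt^4\Lambda^4=\frac{15\alpha^2}{64}.$$
Here $\mathbb E_uX_i^4\le\Lambda^4+6\Lambda^3+7\Lambda^2+\Lambda\le15\Lambda^4$. By Pinsker's inequality, the two graph laws are within total variation $\alpha/2$.

Given $u$, the outcome is the same function (5.1) of the graph under both laws. So $\mathbb P(\beta+\sigma t\in\mathcal C\mid u)\ge1-3\alpha/2$ for good $u$. For large $n$ the unconditional probability is at least $1-2\alpha$. Since $\mathbb P(\beta\in\mathcal C)\ge1-\alpha$, both slopes lie in $\mathcal C$ with probability at least $1-3\alpha$. ∎

## 6. Near-Parametric Estimation with Unknown Network Parameters

The alternative in Theorem 5.2 gives each respondent a small private taste for treated contacts. A parametric geometry excludes this, and the exponent then doubles.

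**Assumption 3 (A Known Family of Geometries).** Let $\mathcal S_0$ be the sphere, or a closed ball in $\mathbb R^m$. Let $\Theta$ be a compact subset of a Euclidean space. The map $(\theta,\xi)\mapsto f_\theta(\xi)$ is positive and real-analytic near $\Theta\times\mathcal S_0$, and each $g\circ f_\theta$ is one-to-one on $\mathcal S_0$. The true geometry equals some $f_\theta$ on $\mathcal S_0$. All $(a_i,\xi_i)$ lie in a known set $\mathcal K=[a_-,a_+]\times\mathcal S_0$, with $a_->0$.

A *candidate* consists of a slope $\beta'$, a parameter $\theta\in\Theta$, a probability law $\pi'$ on $\mathcal K$, and a function $h'$ with $\|h'\|_{L^2(\pi')}\le M$. Put
$$U'(\phi)=\int\phi(af_\theta(\xi))\,d\pi',\qquad V'(\phi)=\int\phi(af_\theta(\xi))\,h'\,d\pi' .$$
Its discrepancy is the maximum, over monomials $\phi$ of degree at most $\ell$, of
$$|\widehat U(\phi)-U'(\phi)|\quad\text{and}\quad|\widehat V(\phi)-\beta'\widehat U(L\phi)-V'(\phi)| .$$
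Let $\widetilde\beta$ be the slope of a candidate whose discrepancy is within $1/n$ of the infimum.

**Theorem 6.1 (Near-Parametric Rate).** Under Assumptions 1–3 with $f$ tame,
$$|\widetilde\beta-\beta|\le n^{-1/2+o(1)}$$
with probability at least $1-1/\log n$, for all large $n$. The $o(1)$ may depend on the family and the sequence of networks. It does not depend on $\beta$, the $h_i$, or the noise law.

The proof uses a compactness property of analytic families, in the spirit of the Bautin-ideal method of Françoise and Yomdin (1997). Appendix B.2 proves it.

**Lemma 6.2.** Let $H(\theta,\xi)$ be real-analytic near $\Theta\times\mathcal S_0$. Suppose $\theta_n\in\Theta$ converges and $\Delta_n=\sup_{\mathcal S_0}|H(\theta_n,\cdot)|>0$. Then a subsequence of $H(\theta_n,\cdot)/\Delta_n$ converges uniformly on $\mathcal S_0$ to a real-analytic function that is not identically zero.

*Proof of Theorem 6.1.* Work on $\mathcal E$, with $\alpha=1/\log n$.

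**Step 1: reduction to the fitted geometry.** Form a candidate from the true slope, the true parameter and the empirical law of $(a_i,\xi_i)$. Let $h'$ average the $h_i$ over respondents at the same point. By (4.2), its discrepancy is at most $\eta$. The selected candidate therefore satisfies, for $\deg\phi\le\ell$,
$$|U'(\phi)-U^\circ(\phi)|\le3\eta\|\phi\|,\tag{6.1}$$
$$|\widetilde\beta-\beta|\,|\widehat U(L\phi)|\le|V'(\phi)|+|V^\circ(\phi)|+3\eta\|\phi\|.\tag{6.2}$$

Take $\Phi$ from Theorem 4.3 for the true geometry. For the selected $\theta$, let $\Delta=\sup_{\mathcal S_0}|\Phi\circ f_\theta|$. All candidate intensities lie in one box $[x_-,x_+]^Q$ with $x_->0$. On this box $|\Phi-\Phi_J|\le1/n$ for large $n$. Hence $|V'(\psi)|\le e^{CJ}(\Delta+1/n)$. Using (6.2), (4.3) and Lemma 4.4,
$$|\widetilde\beta-\beta|\le n^{o(1)}(\Delta+\eta).$$
It remains to show that (6.1) forces $\Delta\le n^{-1/2+o(1)}$. This statement is deterministic and does not involve outcomes.

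**Step 2: removing the weight $\Pi^{2J}$.** Choose $j_0=O(\log J)$ with $(1-x_-/x_+)^{j_0}\le J^{-2}$. Put
$$q(x)=x_+^{-1}\sum_{j<j_0}(1-x/x_+)^j,\qquad\omega(\lambda)=\prod_k\big(\lambda_kq(\lambda_k)\big)^{2J}.$$
Since $xq(x)=1-(1-x/x_+)^{j_0}$, we have $\omega\to1$ uniformly on the box. The product $\omega\Phi_J$ is a polynomial of degree $O(J\log J)=o(\ell)$. Its norm is at most $\exp(CJ\log J)=n^{o(1)}$.

Let $P$ be any fixed polynomial, and apply (6.1) to $\omega\Phi_JP$. Since $\Phi(\lambda_i^\circ)=0$ and $|\Phi-\Phi_J|\le1/n$, for large $n$ we obtain
$$\Big|\int\Phi(f_\theta(\xi))\,(\omega P)(af_\theta(\xi))\,d\pi'\Big|\le C_P\,\eta',\qquad \eta'=\eta\|\omega\Phi_J\|+1/n\le n^{-1/2+o(1)}.\tag{6.3}$$

**Step 3: $\Delta=O(\eta')$.** Suppose otherwise. Then along a subsequence there are pairs $(\theta_n,\pi_n')$ that satisfy (6.1) and have $\Delta_n/\eta'\to\infty$. By compactness and Lemma 6.2, we may assume that
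$$\theta_n\to\theta_\infty,\qquad\pi_n'\to\pi_\infty\text{ weakly},\qquad(\Phi\circ f_{\theta_n})/\Delta_n\to H_\infty\text{ uniformly},$$
with $H_\infty$ analytic and not identically zero. Dividing (6.3) by $\Delta_n$ gives
$$\int H_\infty(\xi)\,P(af_{\theta_\infty}(\xi))\,d\pi_\infty=0\quad\text{for every polynomial }P .$$
The map $(a,\xi)\mapsto af_{\theta_\infty}(\xi)$ is one-to-one on $\mathcal K$. By Stone–Weierstrass, the signed measure $H_\infty\,d\pi_\infty$ is zero.

Thus, under $\pi_\infty$, the position lies in the zero set of $H_\infty$, which has volume zero. Since $g\circ f_{\theta_\infty}$ is Lipschitz, the ratio vector lies in a set of zero $m$-dimensional Hausdorff measure.

By (6.1), the intensity $af_{\theta_\infty}(\xi)$ under $\pi_\infty$ has the same moments as $af(\xi)$ under $\pi$. Both are bounded, so they have the same law. The analytic map $g\circ f$ is one-to-one, and so has rank $m$ almost everywhere. Since $\xi$ has a density under $\pi$, the law of the ratio vector gives no mass to sets of zero $m$-dimensional Hausdorff measure. This is a contradiction. ∎

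**Corollary 6.3 (Number of Questions).** In each model below there is a null set of network parameters outside which the following holds. In (1) and (2), assume Assumptions 1 and 2, activities in a known compact subset of $(0,\infty)$, and parameters in a known compact set that avoids the null set.

1. In the latent-surface model with $Q\ge2m+2$ von Mises–Fisher cells, $\beta$ is estimable at rate $n^{-1/2+o(1)}$. On the two-sphere, six questions suffice.
2. In the Gaussian-group model with $Q\ge m+2$ and respondents in a known ball, the same rate holds.
3. In the Gaussian-group model with $Q\le m+1$, identification in the Poisson limit fails for some smooth, compactly supported respondent density.

*Proof.* Parts (1) and (2) follow from Proposition 4.2 and Theorem 6.1. For (3), the vectors $u_k-u_0$, $1\le k\le K\le m$, are generically independent. The map $(a,\xi)\mapsto af(\xi)$ then has rank $Q$ at $\xi=0$, by the formula for $\log f_k$ in Appendix A. Apply Proposition 3.1. ∎

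The factor $n^{o(1)}$ cannot be removed in the Poisson limit, even when the network model is completely known.

**Proposition 6.4 (No Exact Root-$n$ Rate).** Observe $n$ independent draws from the Poisson limit with $\lambda=af(\xi)$ and independent standard Gaussian noise. Suppose $(a,\xi)$ has a joint density and no nonzero homogeneous polynomial vanishes on $f(\mathcal S)$. Then there are $(\beta_n,h_n)$, with $\sqrt n\,\beta_n\to\infty$ and $\sup|h_n|\to0$, whose data law is within total variation $o(1)$ of that of $(0,0)$.

The proof is in Appendix B.3. The polynomial condition holds for Gaussian groups whenever the $t_k$ are linearly independent over $\mathbb Q$. The monomials in $f$ then have distinct quadratic exponents and are linearly independent.

## 7. Discussion, Practical Guidance, and Remaining Boundaries

### 7.1 What Each Commitment Buys

| Commitment beyond Assumption 1 | Procedure | Guarantee |
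|---|---|---|
| None | $\widehat{\mathcal C}$ | Finite-sample coverage |
| Limiting intensities with $I(\mu)=\infty$ | $\widehat{\mathcal C}$ | Length tends to zero |
| Assumption 2 with an unknown tame geometry | $\widehat{\mathcal C}$ | Length $n^{-1/4+o(1)}$ |
| Assumption 3 as well | $\widetilde\beta$ | Error $n^{-1/2+o(1)}$ |

The results also bear on Tseng's hybrid data, which contain respondent-to-respondent links but no treated-contact question. Form the cells from respondents only, and condition on the links to non-respondents. The unobserved spillover from treated non-respondents then becomes part of $h_i$. Whenever our assumptions hold for this conditional model, the theorems recover the effect of realized exposure without resolving the non-respondent permutation.

### 7.2 Remaining Boundaries

1. *Outcome and reporting model.* We assume a common linear effect, no separate effect of realized untreated contacts, and accurate counts. Treatment may depend on latent traits, but links must remain independent given treatment.
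2. *Finite samples.* The rates are pointwise in the geometry and the respondent law. The constant $\tau$ is conservative, and we do not claim that $\widehat{\mathcal C}$ is short at village sample sizes. We give no efficient algorithm for $\widetilde\beta$.
3. *Scope of the negative results.* Theorem 5.2 holds in the finite network. Propositions 3.1 and 6.4 are proved only in the Poisson limit.
4. *Fewest questions on the sphere.* We do not know whether $2m+2$ can be lowered to $m+2$.

## Appendix A. Proof of Proposition 4.2

**Part (1).** Let $\mathcal I(x)$ be the average of $\exp(\sqrt x\,e_1)$ over $e\in\mathbb S^m$. It is entire, and for $m=2$ it equals $\sinh\sqrt x/\sqrt x$. In general it is a constant multiple of $x^{-(m-1)/4}I_{(m-1)/2}(\sqrt x)$, where $I_{(m-1)/2}$ is the modified Bessel function. Take the square root with nonnegative real part. The definition and the large-argument Bessel expansion give
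$$|\mathcal I(x)|\le e^{\operatorname{Re}\sqrt x},\qquad|\mathcal I(x)|\ge c|x|^{-m/4}e^{\operatorname{Re}\sqrt x}\quad\text{if }\operatorname{Re}\sqrt x\ge C.\tag{A.1}$$
For a von Mises–Fisher cell, $f_k(\xi)$ is a positive constant times $\mathcal I(x_k)$, where
$$x_k=\zeta^2+|v_k|^2+2\zeta\,v_k\cdot\xi .$$
For every cell, $f_k$ is holomorphic on $\mathcal X$ and $|f_k(\xi)|\le Ce^{\zeta|\xi|}$.

Each $\xi\in\mathcal X$ has the form $\sqrt{1+t^2}\,e+\mathrm i\,te'$, with $t\ge0$ and $e,e'$ real and orthonormal. Put
$$s_k(e,e')=|v_k\cdot(e+\mathrm ie')|+v_k\cdot e .$$
Since $\operatorname{Re}\sqrt x=\sqrt{(|x|+\operatorname{Re}x)/2}$, we have, uniformly in $(e,e')$,
$$\operatorname{Re}\sqrt{x_k}=\sqrt{\zeta t\,s_k}+O(1).\tag{A.2}$$

Restrict attention to the $K'=2m+1$ specified cells, and discard two sets of parameters.

- Discard those for which all $s_k(e,e')$ equal a common value $s$ for some $(e,e')$. The triple $(e,e',s)$ has $2m$ degrees of freedom. For each triple, each $v_k$ lies in a parabolic cylinder or a half-hyperplane, of dimension $m$.
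- Discard those for which the $f_k$ have a common zero $\xi\in\mathcal X$. Fix one of the countably many tuples of zeros of $\mathcal I$. The point $\xi$ has $2m$ real degrees of freedom. Prescribing $\operatorname{Re}x_k$ then puts each $v_k$ on a sphere, of dimension at most $m$.

The discarded parameters lie in countably many semialgebraic sets of dimension at most $2m+K'm<K'(m+1)$. They therefore form a null set.

For the remaining parameters, compactness gives $\max_k\sqrt{s_k}-\min_k\sqrt{s_k}\ge c$. By (A.1) and (A.2), both $\max_k|f_k|$ and $\max_k|f_k|/\min_k|f_k|$ are at least $\exp(c\sqrt{|\xi|})$ for large $|\xi|$. Together with the absence of common zeros, this proves (T1) and (T2). Including the other cells preserves both conditions.

For (T3), fix $\xi_0$ and suppose $\lambda(t)$ is a multiple of $f(\xi)$. The ratios among the $K'$ untreated cells do not depend on $t$, so $\xi$ lies in a fixed compact set. On that set, $|f_0|$ divided by the largest of those $K'$ moduli is bounded. For $\lambda(t)$ this quotient is a positive constant times $e^t$. Thus (T3) holds for large $t$.

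**Part (2).** Suppose $f(\xi)=c'f(\xi')$ for real points $\xi\ne\xi'$. Then each $v_k$ solves
$$\mathcal I(|\zeta\xi+v|^2)=c'\,\mathcal I(|\zeta\xi'+v|^2).$$
The function $\mathcal I$ is strictly increasing on $[0,\infty)$, and its two arguments differ by $2\zeta v\cdot(\xi-\xi')$, which takes both signs. So the equation defines a proper analytic subset of $\mathbb R^{m+1}$. The triple $(\xi,\xi',c')$ has $2m+1$ degrees of freedom. The analytic set of all solutions therefore has dimension at most $2m+1+Qm<Q(m+1)$. Its projection to the parameters is null.

**Part (3).** Gaussian integration gives
$$\log f_k(\xi)=c_k+u_k\cdot\xi-t_k\,\xi\cdot\xi ,$$
which proves (T1). Let $B$ be the real matrix with rows $(u_k-u_0,\,t_0-t_k)$, $k=1,\dots,K$. It is injective by hypothesis. Up to constants, the log ratios $\log(f_k/f_0)$ form the vector $B(\xi,\xi\cdot\xi)$, so they determine a real position.

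For $\xi=x+\mathrm ix'$,
$$\log\frac{\max_k|f_k|}{\min_k|f_k|}\ge c\Big(|x|+\big||x|^2-|x'|^2\big|\Big)-C\ge c|\xi|-C .$$
This proves (T2).

Suppose (T3) fails at $\xi_0=0$. For each real $t$ there are then $\xi(t)\in\mathbb C^m$ and $z(t)\in\mathbb Z^K$ with
$$B\big(\xi(t),\xi(t)\cdot\xi(t)\big)=-t\mathbf 1+2\pi\mathrm i\,z(t).$$
Infinitely many $t$ share one value of $z$. For these $t$, injectivity gives $(\xi(t),\xi(t)\cdot\xi(t))=(\chi,\chi_0)+t(w,w_0)$, where $(w,w_0)$ is real and $B(w,w_0)=-\mathbf 1$. The identity $(\chi+tw)\cdot(\chi+tw)=\chi_0+tw_0$ forces $w=0$ and then $w_0=0$, a contradiction. ∎

## Appendix B. Auxiliary Proofs

### B.1 Proof of Lemma 2.1

By linearity it suffices to treat a monomial $\lambda^\nu$ of degree $j\le2\ell$.

*Bias.* The quantity $\lambda_i^\nu$ is a sum of products of link probabilities over ordered $j$-tuples of contacts from prescribed cells. The mean $\mathbb E(Y_i)_\nu$ is the same sum without repeated contacts. Thus
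$$0\le\lambda_i^\nu-\mathbb E(Y_i)_\nu\le\binom j2\frac{\Lambda^j}r\le\frac{4\ell^2\Lambda^{2\ell}}n .$$
Averaging with weights $h_i$ multiplies this bound by at most $M$.

*Edge variation.* Let $Y_{i+}=\sum_kY_{ik}$. Then $(Y_i)_\nu\le(Y_{i+})_j$ and $\mathbb E(Y_{i+})_s\le\Lambda^s$. The identity $(x)_j^2=\sum_s\binom js^2s!\,(x)_{2j-s}$ gives
$$\mathbb E(Y_i)_\nu^2\le\Lambda^j(\Lambda+j)^j\le T^{4\ell}.$$
Expand each $(Y_i)_\nu$ in orthogonal products of centered edges. A nonempty set of edges occurs for at most two respondents. For constants $w_i$, it follows that
$$\operatorname{Var}\Big(\sum_iw_i(Y_i)_\nu\Big)\le2T^{4\ell}\sum_iw_i^2 .$$

*Outcome noise.* Since $\mathbb P(Y_{i+}>T)\le e^{2\Lambda-T}$, the event $\mathcal B=\{\max_iY_{i+}\le T\}$ has probability at least $1-\alpha/2$. It is determined by $A$. By (C2),
$$\mathbb E\Big[\mathbf 1_{\mathcal B}\Big(n^{-1}\sum_i(Y_i)_\nu\varepsilon_i\Big)^2\Big]\le M^2T^{4\ell}/n ,$$
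and this noise average has mean zero given $A$.

By (2.1), $\widehat V(\lambda^\nu)-\beta\widehat U(L\lambda^\nu)=n^{-1}\sum_i(Y_i)_\nu(h_i+\varepsilon_i)$. After removing the biases and restricting to $\mathcal B$, the two errors in the lemma have second moments at most $2T^{4\ell}/n$ and $3M^2T^{4\ell}/n$. Apply Chebyshev's inequality at $T^{2\ell}\sqrt{10N/(\alpha n)}$ and at $M$ times this value. A union bound over the $N$ monomials adds failure probability at most $\alpha/2$. ∎

### B.2 Proof of Lemma 6.2

Let $\theta_n\to\theta_\infty$. Extend $H$ to a bounded holomorphic function on the product of a polydisc about $\theta_\infty$ and a connected neighborhood $\mathcal U$ of $\mathcal S_0$ in $\mathcal X$. By Cauchy's estimates, $\theta\mapsto H(\theta,\cdot)$ is holomorphic with values in the Banach space $\mathcal H$ of bounded holomorphic functions on $\mathcal U$.

Let $\mathcal O$ be the ring of holomorphic germs at $\theta_\infty$, with maximal ideal $\mathfrak m$. Let $\mathfrak a$ be the ideal generated by the germs $H(\cdot,\xi)$, $\xi\in\mathcal S_0$. Every element of $\mathfrak a$ is a finite combination of generators, so its value at $\theta_n$ is $O(\Delta_n)$.

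We claim that $\chi\circ H\in\mathfrak a$ for every continuous linear functional $\chi$ on $\mathcal H$. Fix $j$. A linear functional on $\mathcal O$ that annihilates $\mathfrak a+\mathfrak m^j$ is a finite combination of Taylor coefficients. Applied to $H$, it gives an element of $\mathcal H$ that vanishes on $\mathcal S_0$, and hence on $\mathcal U$. It therefore annihilates $\chi\circ H$. Thus $\chi\circ H$ lies in $\bigcap_j(\mathfrak a+\mathfrak m^j)$, which equals $\mathfrak a$ by Krull's intersection theorem.

The sequence $H(\theta_n,\cdot)/\Delta_n$ is consequently weakly bounded in $\mathcal H$. By Banach–Steinhaus it is bounded in norm. Montel's theorem gives a locally uniformly convergent subsequence. Its limit is holomorphic and has maximum modulus one on $\mathcal S_0$. ∎

### B.3 Proof of Proposition 6.4

First we show that the functions $\bar w(Y)=\mathbb E[w(\lambda)\mid Y]$, with $w$ bounded, are dense in $L^2(Y)$. Suppose $v$ is orthogonal to all of them. Then $\mathbb E[v(Y)\mid\lambda]=0$ almost surely, so
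$$\sum_ja^jP_j(f(\xi))=0,\qquad P_j(\lambda)=\sum_{|\nu|=j}v(\nu)\lambda^\nu/\nu!,$$
with absolute convergence almost surely. For each $\xi$ in a set of positive volume, this power series vanishes on a set of $a$ of positive measure. Each $P_j\circ f$ therefore vanishes on a set of positive volume, and hence on $\mathcal S$. By hypothesis every $P_j$ is zero, so $v=0$.

Fix $t,\delta>0$, and choose a bounded $w$ with $\mathbb E(X-\bar w)^2\le\delta^2$. Put $s=t/\sqrt n$ and consider the model
$$y=sX-sw(\lambda)+\varepsilon .$$
Given $Y$, the $\chi^2$-divergence of the law of $y$ from $N(s(X-\bar w),1)$ is
$$\mathbb E\Big[\exp\big(s^2(w(\lambda)-\bar w)(w(\lambda')-\bar w)\big)\,\Big|\,Y\Big]-1=O(s^4),$$
uniformly in $Y$. Here $\lambda'$ is a conditionally independent copy of $\lambda$. For $n$ observations, the corresponding total variation tends to zero.

The Kullback–Leibler divergence of this Gaussian approximation from the model $(0,0)$ is at most $t^2\delta^2/2$. By Pinsker's inequality, the total variation between the two models is at most $t\delta/2+o(1)$. Take $\delta=t^{-2}$ and let $t\to\infty$ sufficiently slowly with $n$. ∎

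## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. *Econometrica* 90.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Breza, E., Chandrasekhar, A. G., McCormick, T. H. and Pan, M. (2020). Using aggregated relational data to feasibly identify network structure without network data. *American Economic Review* 110.

Breza, E., Chandrasekhar, A. G., Lubold, S., McCormick, T. H. and Pan, M. (2023). Consistently estimating network statistics using aggregated relational data. *PNAS* 120.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78.

Clark, D. A. (2026). Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197.

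Demailly, J.-P. (2012). *Complex Analytic and Differential Geometry*. Institut Fourier.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

Egami, N. and Tchetgen Tchetgen, E. J. (2021). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. arXiv:2109.01933.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20.

Françoise, J.-P. and Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *Journal of Functional Analysis* 146.

Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

Huber, P. J. (1981). *Robust Statistics*. Wiley.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

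Johnsson, I. and Moon, H. R. (2021). Estimation of peer effects in endogenous social networks: control function approach. *Review of Economics and Statistics* 103.

Lelong, P. and Gruman, L. (1986). *Entire Functions of Several Complex Variables*. Springer.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics* 17.

Liu, L. (2026). Identification and estimation of treatment effects from network data with confounded social links. arXiv:2610.14527.

McCormick, T. H. and Zheng, T. (2015). Latent surface models for networks using aggregated relational data. *JASA* 110.

McFowland, E. and Shalizi, C. R. (2023). Estimating causal peer influence in homophilous social networks by inferring latent locations. *JASA* 118.

Rastelli, R., Friel, N. and Raftery, A. E. (2016). Properties of latent variable network models. *Network Science* 4.

Shalizi, C. R. and Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods & Research* 40.

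Skoda, H. (1972). Sous-ensembles analytiques d'ordre fini ou infini dans $\mathbb C^n$. *Bulletin de la Société Mathématique de France* 100, 353–408.

Tseng, Y.-h. (2026). Spillover inference from partial aggregated relational data: identification boundaries, polynomial-time certification, survey design, and reporting asymmetry. arXiv:2611.35560.

Ver Steeg, G. and Galstyan, A. (2013). Statistical tests for contagion in observational social network studies. *AISTATS*.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.
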